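\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}^2}
\newcommand{\Sc}{\mathcal{S}^2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Anticipated BSDEs with an Anticipation Measure of Infinite Mass: Sharp Well-Posedness, Non-Uniqueness and a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study scalar anticipated backward stochastic differential equations (BSDEs) whose anticipation measure $\alpha$ is positive, integrates $1\wedge\theta$, and has infinite mass. The anticipated terms $Y_a,Z_a$ must then be compensated. For a deterministic, time-independent Lipschitz generator $f$ with an adapted source term, we prove that the equation is uniquely solvable for all square integrable data if and only if either $f$ is independent of $z_a$, or $f$ is affine in $z_a$ and the tail of $\alpha$ is square integrable near zero. In all other cases there are data for which the values $Y(0)$ fill an interval. For non-affine generators the proof is by convex integration. For example, $-dY=\sin(Z_a)dt-ZdW$, $Y(T)=0$, has a bounded solution with any prescribed $Y(0)\in(-T,T)$. For affine generators and square integrable tails, we also obtain the sharp rate of approximation by finite measures and a maximum principle for convex control domains.

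\section{Introduction}

Peng and Yang \cite{PY} introduced anticipated BSDEs as the duals of stochastic delay equations. Generators that depend on a whole future path were treated by Yang and Elliott \cite{YE}, and on an unbounded window by Cheng and Yang \cite{CY}. Cheng \cite{C} derived a maximum principle for backward systems with anticipated terms
\begin{equation}\label{old}
E^{\mathcal F_t}\Big[\int_0^\infty\phi(t,t+\theta)\Gamma(t+\theta)\,\alpha(d\theta)\Big],\qquad \Gamma=Y,Z.
\end{equation}

The model of \cite{C} is formulated for a $\sigma$-finite measure $\alpha$, but its hypothesis (H2.1) requires finite total variation. The recent framework of \cite{BC} also uses kernels of bounded mass, and the Lipschitz conditions of \cite{PY,YE,CY} require the generator to be Lipschitz in $Z$ for the $L^2$ norm. This leaves a basic question: \emph{for which generators is the equation well posed when $\alpha$ is $\sigma$-finite but not finite?}

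Mass at lags beyond the horizon $T$ acts only on the terminal data, so we put the infinite mass at lag zero. We take $\phi\equiv1$. The integral (\ref{old}) then converges absolutely only for $\Gamma=0$ (Remark \ref{forced}), and we compensate it as for a L\'evy measure. This gives
\begin{equation}\label{eq}
\left\{\begin{aligned}
-dY(t)&=\big[f\big(Y(t),Y_a(t),Z(t),Z_a(t)\big)+g(t)\big]dt-Z(t)dW(t),&&t\in[0,T];\\
Y(t)&=\xi,\quad Z(t)=0,&&t\geqslant T,
\end{aligned}\right.
\end{equation}
where $Y$ is scalar and
$$
\Gamma_a(t)=E^{\mathcal F_t}\Big[\int_0^\infty\big(\Gamma(t)-\Gamma(t+\theta)\big)\alpha(d\theta)\Big].
$$
Discarding the lags $\theta\leqslant\e$ gives an equation of the type studied in \cite{C}. Put $K(\theta)=\alpha((\theta,\infty))$. For $K(\theta)=\theta^{-\kappa}$, the process $\Gamma_a$ is a conditional fractional derivative of order $\kappa$.

Let $\alpha$ be an infinite positive measure that integrates $1\wedge\theta$, and let $f$ be deterministic, time-independent and Lipschitz. With solutions understood as in Definition \ref{def}, we obtain three results.
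\begin{itemize}
\item \textbf{A complete criterion}: Equation (\ref{eq}) is uniquely solvable for all square integrable $(\xi,g)$ exactly when $f=F(y,y_a,z)+c\cdot z_a$, with $c=0$ or $K\in L^2(0,1)$ (Theorem \ref{main}).
\item \textbf{Non-uniqueness by convex integration}: If $f$ is not affine in $z_a$, uniqueness fails for some data, however slowly the mass of $\alpha$ diverges and however small $T$ and the Lipschitz constant are. The solutions we construct are It\^o processes with bounded coefficients (Theorem \ref{wild}).
\item \textbf{Approximation and control}: If $f$ is affine in $z_a$ and $K\in L^2(0,1)$, the truncated equations converge at a sharp rate (Theorem \ref{wp}). In this case the maximum principle for convex control domains also holds (Theorem \ref{smp}).
\end{itemize}

The existence proof has close precedents. It treats the integrated equation as a fixed point problem, as Cheridito and Nam \cite{CN} do. The resulting equation for $Z$ is of the backward Volterra type of Yong \cite{Yong}, for which square integrable kernels are known to suffice (Hamaguchi \cite{H}, Wang and Zheng \cite{WZ}). What we add there is an estimate for $Y_a$, in which the singular operator acts twice.

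The main novelty is the necessity of both conditions. Delong and Imkeller \cite{DI} found non-uniqueness for BSDEs with delayed generators, but those equations are well posed for small horizons or Lipschitz constants. Our scheme of adding fast oscillations to a subsolution comes from Nash \cite{N}, M\"uller and \v Sver\'ak \cite{MS}, and De Lellis and Sz\'ekelyhidi \cite{DS}; see \cite{HZZ} for its use in stochastic fluid equations. We know of no earlier application to BSDEs. Here the oscillations must be adapted and must preserve the terminal value on almost every path.

Section 2 collects the operator estimates. Section 3 proves the criterion, first its necessity and then its sufficiency. Section 4 gives the applications to control.

\section{Preliminary}

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $E_t=E^{\mathcal F_t}$. We use the following spaces of scalar or vector valued processes on $[0,T]$:
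\begin{itemize}
\item $\M$, the progressively measurable processes with $\|\Gamma\|^2=E\int_0^T|\Gamma|^2dt<\infty$, with inner product $\langle\cdot,\cdot\rangle$;
\item $\Sc$, the continuous adapted processes with $\|\Gamma\|_{\Sc}^2=E\sup_t|\Gamma(t)|^2<\infty$.
\end{itemize}
We set $\|\Gamma\|_\beta=\|e^{\beta t}\Gamma\|$ and use the same symbol for the operator norm. The essential supremum over $[0,T]\times\Omega$ is $\|\cdot\|_\infty$, and $|k|_2$ is the norm of $L^2(0,T)$. Processes are extended by zero after $T$, except that $Y$ is extended by its terminal value. We assume:

\textbf{(H2.1)} $\alpha$ is a positive measure on $(0,\infty)$ of infinite mass, and $\int(1\wedge\theta)\alpha(d\theta)<\infty$.

\textbf{(H2.2)} $f:\R\times\R\times\R^m\times\R^m\to\R$ is Lipschitz.

Since $\int_0^rK=\int(r\wedge\theta)\alpha(d\theta)$, the tail $K$ is locally integrable. For $0<\e\leqslant T$ and $\operatorname{Re}x\geqslant0$, let $K_\e(\theta)=K(\theta\vee\e)$ and
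$$
A_\e\Gamma(t)=\int_{(\e,\infty)}E_t[\Gamma(t)-\Gamma(t+\theta)]\,\alpha(d\theta),\qquad
\Phi_\e(x)=\int_{(\e,\infty)}(1-e^{-x\theta})\,\alpha(d\theta).
$$
We write $K_0=K$, $\Phi=\Phi_0$, and $A\Gamma=\Gamma_a=\lim_{\e\to0}A_\e\Gamma$ when this limit exists in $\M$.

\begin{remark}\label{forced}
Suppose $\Gamma\in\M$ is nonzero and $\int E_t|\Gamma(t+\theta)|\alpha(d\theta)<\infty$ a.e. Then there is a progressive set $S$ of positive measure on which $\Gamma\neq0$ and this integral is bounded. Hence $\int\langle 1_S,|\Gamma(\cdot+\theta)|\rangle\alpha(d\theta)<\infty$. This is impossible, because the integrand has a positive limit as $\theta\to0$. So compensation is needed. The integrability in (H2.1) is needed too, already to define $\Gamma_a$ for $\Gamma(t)=(T-t)^+$.
\end{remark}

For $\xi\in L^2(\mathcal F_T)$, define $\D\xi$ by $\xi=E\xi+\int_0^T\D_t\xi\,dW(t)$. For scalar $\Gamma\in\M$, and for $k$ in $L^1(0,T)$ and $L^2(0,T)$ respectively, set
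$$
I_k\Gamma(t)=E_t\int_t^Tk(s-t)\Gamma(s)ds,\qquad J_k\Gamma(t)=\int_t^Tk(s-t)\D_t\Gamma(s)ds.
$$

\begin{lemma}\label{ops}
Suppose (H2.1) holds.

(i) $\|I_k\|_\beta\leqslant\int_0^Te^{-\beta\theta}|k|d\theta$ and $\|J_k\|_\beta^2\leqslant\int_0^Te^{-2\beta\theta}k^2d\theta$. If $k\in L^2$, then $I_k\Gamma\in\Sc$ and $\|I_k\Gamma\|_{\Sc}\leqslant2|k|_2\|\Gamma\|$.

(ii) $A_\e I_1=I_{K_\e}$, and
\begin{equation}\label{int}
\int_t^T\Gamma ds=I_1\Gamma(t)+\int_t^TJ_1\Gamma dW,\qquad
\int_t^TA_\e\Gamma ds=I_{K_\e}\Gamma(t)+\int_t^TJ_{K_\e}\Gamma dW.
\end{equation}

(iii) If $K\in L^2(0,1)$, then $Q=\lim_{\e\to0}A_\e I_K$ exists in operator norm on $\M$. With $Q_\e=A_\e I_{K_\e}$, $\beta>0$ and $n_\beta^2=\int_0^{2/\beta}K^2$,
$$
\|Q\|_\beta\vee\|Q_\e\|_\beta\leqslant2n_\beta^2,\qquad\|Q-Q_\e\|_\beta\leqslant4n_\beta|K-K_\e|_2.
$$
\end{lemma}

\begin{proof}
(i) The first bound follows from Jensen's and Young's inequalities. For the second, integrate
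$$
e^{2\beta t}|J_k\Gamma(t)|^2\leqslant\int_0^Te^{-2\beta\theta}k^2d\theta\int_t^Te^{2\beta s}|\D_t\Gamma(s)|^2ds
$$
and use $E\int_0^s|\D_t\Gamma(s)|^2dt\leqslant E|\Gamma(s)|^2$. The third follows from $|I_k\Gamma(t)|\leqslant|k|_2E_t(\int_0^T\Gamma^2)^{1/2}$ and Doob's inequality. Brownian martingales are continuous, so $I_k\Gamma$ is continuous for polynomial $k$, and by density for all $k\in L^2$.

(ii) The first formula in (\ref{int}) is the stochastic Fubini theorem. For an integrable function $\varphi$ vanishing after $T$,
$$
\int_t^T\!\!\int_{(\e,\infty)}\!\big(\varphi(s)-\varphi(s+\theta)\big)\alpha(d\theta)ds
=\int_{(\e,\infty)}\int_t^{t+\theta}\!\varphi(s)ds\,\alpha(d\theta)=\int_t^TK_\e(s-t)\varphi(s)ds.
$$
Since $E_tE_s=E_t$ and $\D_tE_s=\D_t$ for $t<s$, this gives $I_1A_\e=A_\e I_1=I_{K_\e}$ and $J_1A_\e=J_{K_\e}$. The second formula follows.

(iii) For $\operatorname{Re}x=\beta$,
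$$
|\Phi_\e(x)|\leqslant\int(|x|\theta\wedge2)\alpha(d\theta)=|x|\int_0^{2/|x|}K\leqslant\sqrt{2|x|}\,n_\beta.
$$
The restriction of $\alpha$ to $(0,\e]$ has tail $K-K_\e$, so in the same way $|\Phi(x)-\Phi_\e(x)|\leqslant\sqrt{2|x|}\,|K-K_\e|_2$. By the tower property, $A_\e I_{K_{\e'}}\Gamma(t)$, $\e'\geqslant0$, is the $E_t$-expectation of a pathwise convolution of $\Gamma$. Under the transform $\varphi\mapsto\int e^{xt}\varphi(t)dt$, this convolution is multiplication by $\Phi_\e(x)\Phi_{\e'}(x)/x$. Plancherel's theorem on the line $\operatorname{Re}x=\beta$ gives all the assertions.
\end{proof}

\section{The Well-Posedness Problem}

\subsection{Formulation of Problem}

A process $Z\in\M$ has no regularity in time, so we remove the truncation after integrating.

\begin{definition}\label{def}
Let $(\xi,g)\in L^2(\mathcal F_T)\times\M$. A pair $(Y,Z)\in\Sc\times\M$ is a \emph{solution} of (\ref{eq}) if $Y_a$ exists in $\M$ and, for each $t\in[0,T]$,
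$$
Y(t)=\xi+\lim_{\e\to0}\int_t^T\big[f(Y,A_\e Y,Z,A_\e Z)+g\big]ds-\int_t^TZdW\qquad\text{in }L^2(\Omega).
$$
It is a \emph{strong solution} if $Z_a$ also exists in $\M$.
\end{definition}

A strong solution satisfies (\ref{eq}) in the usual It\^o sense. We abbreviate $\Xi=(Y,Y_a,Z)$.

\begin{theorem}\label{main}
Under (H2.1) and (H2.2), the following are equivalent.

(i) Equation (\ref{eq}) has exactly one solution for every $(\xi,g)$.

(ii) Equation (\ref{eq}) has at most one solution for every $(\xi,g)$.

(iii) $f(y,y_a,z,z_a)=F(y,y_a,z)+c\cdot z_a$ for some $c\in\R^m$, and either $c=0$ or $K\in L^2(0,1)$.

\noindent If (iii) fails, there are data for which the set of values $Y(0)$ contains a nonempty open interval.
\end{theorem}

The proof is completed at the end of this section.

\subsection{Necessary Conditions}

We first show that $f$ must be affine in $z_a$.

\begin{theorem}\label{wild}
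Assume (H2.1) and (H2.2).

(a) Suppose $f(\Xi_0,\cdot)$ is not affine for some $\Xi_0\in\R^{m+2}$. Then there are $\xi\in L^2(\mathcal F_T)$ and a bounded $g$ for which the values $Y(0)$ of strong solutions contain a nonempty open interval.

(b) Suppose $f=h(z_a)$ and $(0,b_0)$ is interior to the convex hull of the graph of $h$. Then for each $\eta>0$, the equation with $\xi=0$, $g=0$ has a strong solution with
$$
Y(0)=b_0T,\qquad|Y(t)-b_0(T-t)|\leqslant\eta,\qquad|Z(t)|\leqslant\eta.
$$
In both cases the solutions can be chosen with $Z$, $Z_a$ and the drift of $Y$ bounded.
\end{theorem}

For $m=1$, part (b) allows every $b_0\in(-1,1)$ when $h=\sin$, and every $b_0>0$ when $h=|\cdot|$.

The idea is that a small fast oscillation can change $Z_a$ and the drift by order one while hardly changing $\Xi$. Its stochastic integral would normally be unbounded. We therefore let a new Wiener integral enter only through its sine and cosine, which adds one circle to the state space at each step.

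Fix $\tau\in(0,T]$, constants $y_0,\bar G$, and a Lipschitz function $\bar Z:[0,\infty)\to\R^m$ that equals $z_0$ on $[0,\tau]$ and vanishes on $[T,\infty)$. Put
\begin{equation}\label{base}
\bar Y(t)=y_0-\bar Gt+\int_0^t\bar ZdW,\qquad\xi=\bar Y(T),\qquad\sigma=\tau\wedge\inf\{t:|z_0\cdot W(t)|\geqslant\tau\}.
\end{equation}
Then $\bar Y_a(t)=\bar G\int_0^{T-t}K$ and $\bar Z_a$ are deterministic and continuous, and they are the uniform limits of their truncations.

Given smooth functions $\zeta_1,\dots,\zeta_n:\R\to\R^m$, let
$$
X(t)=\Big(z_0\cdot W(t),\int_0^t\zeta_1dW,\dots,\int_0^t\zeta_ndW\Big),
$$
with the last $n$ coordinates taken modulo $2\pi$. For $t<\sigma$, the point $(t,X(t))$ lies in $D=[0,\tau)\times(-\tau,\tau)\times\mathbb T^n$. We use two classes of processes.
\begin{itemize}
\item A process is \emph{regular} if on $\{t<\sigma\}$ it equals $\varphi(t,X(t))$, for some such $X$ and some bounded continuous $\varphi$ on $D$.
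\item A \emph{test process} has the form $\varphi(t,X(t))1_{\{t<\sigma\}}$ with $\varphi\in C_c^\infty(D)$. The support may meet $\{t=0\}$.
\end{itemize}
Since the torus is compact, finitely many such processes can be written with one $X$.

By It\^o's formula, a test process satisfies $-d\Gamma=\cG\Gamma\,dt-\cZ\Gamma\,dW$ and $\Gamma(T)=0$, where $\cG\Gamma$ and $\cZ\Gamma$ are again test processes. Hence
\begin{equation}\label{small}
\big|E_t[\Gamma(t)-\Gamma(t+\theta)]\big|\leqslant\min\big(2\|\Gamma\|_\infty,\ \theta\|\cG\Gamma\|_\infty\big),
\end{equation}
and $A_\e\Gamma\to A\Gamma=I_K\cG\Gamma$ uniformly.

The process $A\Gamma$ vanishes after $\sigma$ and is regular. Indeed, let $\varphi$ represent $\cG\Gamma$. On $\{t<\sigma\}$, $E_t\cG\Gamma(t+\theta)$ is the value at $x=X(t)$ of
$$
E\Big[\varphi\big(t+\theta,x+X(t+\theta)-X(t)\big);\ \max_{s\leqslant\theta}\big|x_0+z_0\cdot(W(t+s)-W(t))\big|<\tau\Big].
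$$
This is continuous in $(t,x)\in D$, because the maximum equals $\tau$ with probability zero. It remains to integrate against $K(\theta)d\theta$.

\begin{lemma}\label{osc}
Let $a,b$ be scalar test processes and $v\in\R^m$. Along a sequence $\omega\to\infty$, there are test processes $\hat Y$ with $\hat Y(0)=0$, and regular processes $w$ with $|w|\leqslant1$ and $\|w-\cos\omega t\|\to0$, such that $\hat Z=\cZ\hat Y$ satisfies
\begin{gather*}
|\hat Y|+|A\hat Y|+|\hat Z|=o(1),\qquad\cG\hat Y=bw+o(1),\\
A\hat Z=awv+o(1),\qquad|A_\e\hat Z|\leqslant C_0|a||v|+o(1).
\end{gather*}
Here $o(1)$ refers to $\|\cdot\|_\infty$ and is uniform in $\e$, and $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We first choose the frequencies. Let $\Psi(r)=\int(r\theta\wedge1)\alpha(d\theta)$. It increases to infinity because $\alpha$ is infinite. For an absolute constant $c_0>0$,
$$
\frac1r\int_0^r\big(\operatorname{Re}\Phi(-i\omega)-\operatorname{Im}\Phi(-i\omega)\big)d\omega
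=\int\Big(1-\frac{\sin r\theta}{r\theta}+\frac{1-\cos r\theta}{r\theta}\Big)\alpha(d\theta)\geqslant c_0\Psi(r).
$$
So some $\omega\in(0,r]$ satisfies $\sqrt2|\Phi(-i\omega)|\geqslant c_0\Psi(r)$, while $|\Phi_\e(-i\omega)|\leqslant2\Psi(r)$ for all $\e$. Letting $r\to\infty$, we obtain a sequence $\omega\to\infty$ with
\begin{equation}\label{freq}
|\Phi(-i\omega)|\to\infty,\qquad\sup_\e|\Phi_\e(-i\omega)|\leqslant C_0|\Phi(-i\omega)|.
\end{equation}

Write $\Phi(-i\omega)=\delta^{-2}e^{-i\vartheta}$ with $\delta>0$, so that $\delta\to0$. Define
\begin{gather*}
\zeta(t)=\delta\cos(\omega t+\vartheta)v,\qquad N(t)=\int_0^t\zeta dW,\qquad w=\cos N\cos\omega t,\\
\hat Y=\delta a\sin N-\omega^{-1}b\cos N\sin\omega t.
\end{gather*}
Then $\hat Y$ is a test process, $\hat Y(0)=0$, and $\|w-\cos\omega t\|\leqslant\|N\|\to0$.

If $\Gamma$ is a fixed test process, then $\Gamma\sin N$, $\Gamma\cos N$ and their images under $\cG$ and $\cZ$ are bounded uniformly in $\omega$. This gives $|\hat Y|+|\hat Z|=o(1)$ and $\cG\hat Y=bw+o(1)$. By (\ref{small}) and dominated convergence, $A\hat Y=o(1)$.

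Next, $\hat Z=\varsigma Sv+R$, where $\varsigma(t)=\delta^2\cos(\omega t+\vartheta)$, $S=a\cos N$ and
$$
R=\delta\sin N\,\cZ a-\omega^{-1}\sin\omega t\,\big(\cos N\,\cZ b-b\sin N\,\zeta\big).
$$
The functions $\omega^{-1}\sin\omega t$ and $\omega^{-1}\zeta\sin\omega t$ have uniformly bounded derivatives. Thus $R=o(1)$ and $\cG R=O(1)$, and (\ref{small}) gives $A_\e R=o(1)$ uniformly in $\e$. Finally,
$$
A_\e(\varsigma S)(t)=S(t)\,\delta^2\operatorname{Re}\big[\Phi_\e(-i\omega)e^{i(\omega t+\vartheta)}\big]
+\int_{(\e,\infty)}\varsigma(t+\theta)E_t[S(t)-S(t+\theta)]\alpha(d\theta).
$$
The integral is $O(\delta^2)$ by (\ref{small}). The first term is bounded by $C_0|a|$ by (\ref{freq}), and tends to $S\cos\omega t=aw$ as $\e\to0$.
\end{proof}

We now relax the equation. Fix $v_1,\dots,v_d\in\R^m$, and let $B(\Xi)$ be the $(m+2)\times d$ matrix with columns $(1,v_i,f(\Xi,v_i))$. Suppose $B$ has rank $m+2$ on the closure of an open ball $\mathcal O\subset\R^{m+2}$. Let $B^+$ be a continuous matrix function on $\R^{m+2}$ with $BB^+=\mathrm{Id}$ on $\mathcal O$. Let $g$ be regular, with $g=\bar G-f(\bar\Xi,\bar Z_a)$ on $\{t\geqslant\sigma\}$.

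For a test process $\Gamma$, put $Y=\bar Y+\Gamma$, $Z=\bar Z+\cZ\Gamma$ and $G=\bar G+\cG\Gamma$. Then $-dY=Gdt-ZdW$, $Y(T)=\xi$, and (\ref{eq}) holds after $\sigma$. We call $(Y,\lambda)$ a \emph{subsolution} if $\lambda$ is a regular $\R^d$-valued process such that, on $\{t<\sigma\}$,
\begin{equation}\label{sub}
B(\Xi)\lambda=(1,Z_a,G-g),
\end{equation}
and both $\min_i\lambda_i$ and $\operatorname{dist}(\Xi,\mathcal O^c)$ are bounded below there by a positive constant. We set $\lambda=0$ after $\sigma$.

\begin{lemma}\label{hp}
Let $(Y^1,\lambda^1)$ be a subsolution and $\eta\in(0,1)$. There is a strong solution, with $Z$, $Z_a$ and the drift bounded, such that $Y(0)=Y^1(0)$ and $\|\Xi-\Xi^1\|_\infty\leqslant\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: one perturbation.} Let $(Y,\lambda)$ be a subsolution, and choose $i\neq j$ maximizing $\|\lambda_i\lambda_j\|$. Approximating $\lambda_i\lambda_j/3$ uniformly on a large compact subset of $D$ and cutting off, we find a test process $a$ with
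\begin{equation}\label{amp}
0\leqslant a\leqslant\tfrac12\lambda_i\lambda_j,\qquad\|a\|\geqslant\tfrac14\|\lambda_i\lambda_j\|.
\end{equation}
Let $\eta'>0$. Since $a$ has compact support, there is a test process $b$ with
$$
\big\|b-a\big(f(\Xi,v_i)-f(\Xi,v_j)\big)\big\|_\infty\leqslant\eta'.
$$
Apply Lemma \ref{osc} with $v=v_i-v_j$. Put $Y'=Y+\hat Y$ and $\tilde\lambda=\lambda+aw(e_i-e_j)$, where $e_i$ are the unit vectors. The $\lambda_i$ sum to one, so $\tilde\lambda\geqslant\lambda/2$. On $\{t<\sigma\}$, the defect
$$
r=(1,Z'_a,G'-g)-B(\Xi')\tilde\lambda
$$
is regular and satisfies $|r|\leqslant\eta'+o(1)$. Set $\lambda'=\tilde\lambda+B^+(\Xi')r$ there. If $\eta'$ is small and $\omega$ is then large, $(Y',\lambda')$ is a subsolution with $Y'(0)=Y(0)$.

By the same choices, $\lambda'-\lambda$ is as close in $\M$ as we wish to $a\cos(\omega t)(e_i-e_j)$. As $\omega\to\infty$, the latter process tends weakly to zero and its norm tends to $\|a\|$.

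\emph{Step 2: iteration.} Let $\e_0=T$. Given $(Y^n,\lambda^n)$, choose $\e_n<\e_{n-1}/2$ so that $\|(A-A_\e)Z^n\|_\infty\leqslant2^{-n}$ for all $\e\leqslant\e_n$. Step 1 gives an amplitude $a_n$ and a subsolution $(Y^{n+1},\lambda^{n+1})$ with
\begin{align}
&\|\Xi^{n+1}-\Xi^n\|_\infty\leqslant\frac{2^{-n}\eta}{1+K(\e_n)},&&|A_\e(Z^{n+1}-Z^n)|\leqslant Ca_n+2^{-n}\quad\text{for all }\e,\label{it1}\\
&\|\lambda^{n+1}-\lambda^n\|\geqslant\|a_n\|-2^{-n},&&|\langle\lambda^{n+1}-\lambda^n,\lambda^k\rangle|\leqslant2^{-n}\quad\text{for all }k\leqslant n.\label{it2}
\end{align}
For $k<n$, (\ref{it2}) yields
$$
0\leqslant\|\lambda^n-\lambda^k\|^2\leqslant\|\lambda^n\|^2-\|\lambda^k\|^2+2^{2-k}.
$$
So the bounded sequence $\|\lambda^n\|$ converges, and then $\lambda^n$ converges in $\M$ to some $\lambda$. By (\ref{it2}), $\|a_n\|\to0$. By (\ref{amp}), $\lambda_i\lambda_j=0$ for all $i\neq j$. Hence $\lambda\in\{e_1,\dots,e_d\}$ a.e. on $\{t<\sigma\}$.

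\emph{Step 3: the limit.} By (\ref{it1}), $\Xi^n$ converges uniformly to some $(Y,\Upsilon,Z)$ within $\eta$ of $\Xi^1$. By (\ref{sub}), $Z_a^n\to V$ and $G^n\to G$ boundedly and in $\M$. Since $\lambda$ takes values among the $e_i$,
$$
G=f(Y,\Upsilon,Z,V)+g,\qquad Y(t)=\xi+\int_t^TGds-\int_t^TZdW.
$$
It remains to identify $\Upsilon$ and $V$. First, $A_\e Y=I_{K_\e}G\to I_KG=\lim_nI_KG^n=\Upsilon$. Second, for $\e_{n+1}\leqslant\e\leqslant\e_n$, write
$$
A_\e Z-Z_a^n=(A_\e-A)Z^n+A_\e(Z^{n+1}-Z^n)+A_\e(Z-Z^{n+1}).
$$
By the choice of $\e_n$, by (\ref{it1}), and by $\|A_\e\Gamma\|_\infty\leqslant2K(\e)\|\Gamma\|_\infty$, the three terms are bounded by $2^{-n}$, $Ca_n+2^{-n}$ and $2^{1-n}$. Thus $A_\e Z\to V$ in $\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wild}]
(a) Write $\Xi_0=(y_0,y_1,z_0)$. In (\ref{base}), take $\bar G=y_1/\int_0^TK$ and a fixed $\bar Z$ equal to $z_0$ on $[0,T/2]$. Then $\bar\Xi(0)=\Xi_0$.

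The graph of $f(\Xi_0,\cdot)$ lies in no hyperplane. Its convex hull therefore has nonempty interior, and this interior projects onto $\R^m$. Pick $b_0$ such that $(\bar Z_a(0),b_0)$ is an interior point. It is then interior to the convex hull of finitely many points $(v_i,f(\Xi_0,v_i))$. So $B$ has rank $m+2$ on the closure of a small ball $\mathcal O$ around $\Xi_0$, and $B(\Xi_0)\lambda^*=(1,\bar Z_a(0),b_0)$ for a vector $\lambda^*$ with positive entries.

Set $g=\bar G-b_0$ on $\{t<\sigma\}$. Take a test process $\Gamma$ with $\Gamma(0)=1$, and put
$$
Y=\bar Y+\mu\Gamma,\qquad\lambda=\lambda^*+B^+(\Xi)\big[(1,Z_a,G-g)-B(\Xi)\lambda^*\big]\quad\text{on }\{t<\sigma\}.
$$
For $\mu=0$, the pair $(\Xi,\lambda)$ tends to $(\Xi_0,\lambda^*)$ uniformly on $\{t<\sigma\}$ as $\tau\to0$. Fix $\tau$ so small that this is a subsolution. It remains one, with the same $\xi$ and $g$, for all small $|\mu|$. Lemma \ref{hp} gives a strong solution with $Y(0)=y_0+\mu$.

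(b) Take $\bar Z=0$, $\tau=\sigma=T$, $\bar G=b_0$, $y_0=b_0T$ and $g=0$. Choose $v_i$ and $\lambda^*$ as in (a). Now $B$ is constant, so $\mathcal O$ can be any ball containing the range of $\bar\Xi$. Apply Lemma \ref{hp} to $(\bar Y,\lambda^*)$.
\end{proof}

\begin{remark}
A strong solution also solves the equation truncated at $\e$, with a source $g_\e\to g$ in $\M$. So if $f$ is not affine in $z_a$, the finite-measure equations admit no stability estimate that is uniform in $\e$. This conclusion does not depend on how solutions of (\ref{eq}) are defined.
\end{remark}

We turn to affine generators with $K\notin L^2(0,1)$. The next lemma provides a right inverse of $J_K$ with small norm, together with control of $Y_a$.

\begin{lemma}\label{kernel}
Assume (H2.1) and $K\notin L^2(0,1)$. Let $M>0$ and $\delta\in(0,T]$. There is a nonincreasing Lipschitz function $k\geqslant0$ on $[0,\infty)$, supported in $[0,\delta]$, such that
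$$
\psi(u)=\int_0^\infty K(s)k(u+s)ds,\qquad\chi(u)=\int\big(\psi(u)-\psi(u+\theta)\big)\alpha(d\theta)
$$
satisfy $\psi(0)=1$, $|k|_2\leqslant5/M$ and $|\chi|_2\leqslant3M+2\delta^{-1/2}\int_0^\delta K$.
\end{lemma}

\begin{proof}
For $j\geqslant0$, put $\delta_j=2^{-j}\delta$, $\rho_j=\delta_j^{-1/2}\int_0^{\delta_j}K$ and $\phi_j(u)=\delta_j^{-1/2}(1-u/\delta_j)^+$. Since $\int_{\delta_j}^{2\delta_j}K^2\leqslant\rho_j^2$, we have $\sum\rho_j^2=\infty$. Let $n$ be minimal with $\Sigma=\sum_{j\leqslant n}\rho_j^2\geqslant M^2$. As $\rho_{j+1}\leqslant\sqrt2\rho_j$, we have $\max_{j\leqslant n}\rho_j\leqslant\rho_0\vee\sqrt2M$.

Both $K$ and $\phi_j$ are nonincreasing, so $\int K\phi_j\geqslant\rho_j/2$. Define
$$
k=S^{-1}\sum_{j\leqslant n}\rho_j\phi_j,\qquad S=\sum_{j\leqslant n}\rho_j\int K\phi_j\geqslant\Sigma/2.
$$
Then $\psi(0)=1$. From $\int\phi_i\phi_j\leqslant2^{-|i-j|/2}$ we get $|k|_2\leqslant\sqrt{6\Sigma}/S\leqslant5/M$.

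Let $\psi^j,\chi^j$ be formed from $\phi_j$ in place of $k$. They are supported in $[0,\delta_j]$, and $0\leqslant-(\psi^j)'\leqslant\rho_j/\delta_j$. Therefore
$$
0\leqslant\chi^j\leqslant\frac{\rho_j}{\delta_j}\int(\theta\wedge\delta_j)\alpha(d\theta)=\rho_j^2\delta_j^{-1/2}.
$$
Thus $|\chi|_2\leqslant S^{-1}\sum_{j\leqslant n}\rho_j^3\leqslant2\max_{j\leqslant n}\rho_j$.
\end{proof}

\begin{theorem}\label{super}
Assume (H2.1) and (H2.2). Let $f=F(y,y_a,z)+c\cdot z_a$ with $c\neq0$, and let $K\notin L^2(0,1)$. For $\xi=0$ and $g=-F(0,0,0)$, every real number is the value $Y(0)$ of a solution.
\end{theorem}

\begin{proof}
We may assume $F(0,0,0)=0$ and $g=0$. Let $M=30/|c|$, let $\tau\in(0,T]$ be small, and put $t_n=(1-2^{-n})\tau$. For $r\in[t_n,t_{n+1})$, let $k_r,\psi_r,\chi_r$ be given by Lemma \ref{kernel} with $\delta=2^{-n-2}\tau$. Note that $(\tau-r)/4\leqslant\delta\leqslant(\tau-r)/2$.

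\emph{Step 1: a fixed point.} Consider $\mu\in\R$, a scalar $G\in\M$ and an $\R^m$-valued $V\in\M$. We require that $G$ and $V$ vanish after $\tau$ and that $\|V\|_*=\|(\tau-t)^{-1/2}V\|<\infty$. For $\varphi=k,\psi,\chi$, set
$$
R_\varphi(s)=\mu\varphi_0(s)+\int_0^{s\wedge\tau}\varphi_r(s-r)V(r)dW(r).
$$
These processes vanish after $\tau$. Define
\begin{gather*}
Y=I_1G+R_\psi,\qquad\Upsilon=I_KG+R_\chi,\qquad Z=|c|^{-2}R_k\,c,\\
G'=F(Y,\Upsilon,Z),\qquad V'=Z-J_1G.
\end{gather*}

Let $\nu=|\mu|\tau^{-1/2}+\|V\|_*$, and let $o(1)$ refer to $\tau\to0$. By It\^o's isometry, Lemma \ref{kernel} and $0\leqslant\psi_r\leqslant1$,
$$
\|R_\varphi\|\leqslant\nu\sup_r\sqrt{\tau-r}\,|\varphi_r|_2=o(1)\nu,\qquad\varphi=k,\psi,\chi.
$$
If $k_r(s-r)\neq0$, then $\tau-s\geqslant(\tau-r)/2$. Hence $\|R_k\|_*\leqslant5\sqrt2\,\nu/M$. The Cauchy--Schwarz inequality gives $\|J_1G\|_*\leqslant\|G\|$, and $\|I_1G\|+\|I_KG\|\leqslant(\tau+\int_0^\tau K)\|G\|$. Consequently,
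\begin{equation}\label{contr}
\|G'\|\leqslant o(1)(\|G\|+\nu),\qquad\|V'\|_*\leqslant\|G\|+\nu/4.
\end{equation}
The same bounds hold for differences of two triples $(\mu,G,V)$. So for small $\tau$, the map $(G,V)\mapsto(G',V')$ is a contraction for the norm $2\|G\|+\|V\|_*$. Its fixed point depends continuously on $\mu$.

\emph{Step 2: the fixed point is a solution.} Let $L_n(s)=\int_0^{s^+}1_{[t_n,t_{n+1})}VdW$. The contribution of $[t_n,t_{n+1})$ to $R_\psi(s)$ is
$$
-\int_0^\infty\psi_{t_n}'(u)\big(L_n(s)-L_n(s-u)\big)du.
$$
It is continuous and bounded by $2\sup|L_n|$, and $E\sup|L_n|^2\leqslant2^{2-n}\tau\|V\|_*^2$. Summing over $n$ shows that $Y\in\Sc$.

Define $\psi_r^\e$ by replacing $K$ with $K_\e$ in the formula for $\psi_r$. Define $\chi_r^\e$ by restricting the integral for $\chi_r$ to $\theta>\e$. These nonnegative functions increase to $\psi_r$ and $\chi_r$. Hence $A_\e Y=I_{K_\e}G+R_{\chi^\e}\to\Upsilon$ in $\M$.

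Since $\D_rR_k(s)=k_r(s-r)V(r)$ for $r<s$, formula (\ref{int}) gives, in $L^2(\Omega)$,
$$
\int_t^Tc\cdot A_\e Z\,ds=R_{\psi^\e}(t)+\int_t^T\psi_r^\e(0)V(r)dW(r)\longrightarrow R_\psi(t)+\int_t^TVdW.
$$
Add $\int_t^TGds=I_1G(t)+\int_t^TJ_1GdW$ and use $V+J_1G=Z$. The sum is $Y(t)+\int_t^TZdW$, as required.

\emph{Step 3: the initial value.} At the fixed point, (\ref{contr}) gives $\|G\|\leqslant o(1)|\mu|\tau^{-1/2}$. So for small $\tau$,
$$
|Y(0)-\mu|=\Big|E\int_0^\tau Gds\Big|\leqslant|\mu|/2\qquad\text{for all }\mu.
$$
By continuity in $\mu$, the value $Y(0)$ covers $\R$.
\end{proof}

\subsection{Sufficient Conditions}

In this subsection $F$ may also be random and depend on time.

\begin{theorem}\label{wp}
Assume (H2.1). Let $f=F(t,y,y_a,z)+c\cdot z_a$, where $F$ is progressively measurable and uniformly Lipschitz in $(y,y_a,z)$, and $F(\cdot,0)\in\M$. Suppose $c=0$ or $K\in L^2(0,1)$. Then (\ref{eq}) has a unique solution for every $(\xi,g)$. The differences corresponding to two sets of data satisfy
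\begin{equation}\label{stab}
\|\hat Y\|_{\Sc}+\|\hat Y_a\|+\|\hat Z\|\leqslant C\big(\|\hat\xi\|_{L^2}+\|\hat g\|\big).
\end{equation}
If $K\in L^2(0,1)$, the solution $(Y^\e,Z^\e)$ of the equation with $A_\e$ in place of $A$ satisfies
\begin{equation}\label{rate}
\|Y^\e-Y\|_{\Sc}+\|Z^\e-Z\|\leqslant C|K-K_\e|_2\big(\|\xi\|_{L^2}+\|F(\cdot,0)+g\|\big).
\end{equation}
The constant $C$ depends only on $T$, $\alpha$, $c$ and the Lipschitz constant. For $c\neq0$, the order $|K-K_\e|_2$ in (\ref{rate}) cannot be improved.
\end{theorem}

\begin{proof}
Given a solution, put $G=F(\cdot,Y,Y_a,Z)+g$ and $U=c\cdot Z$. If $c=0$, omit all terms containing $U$ below. By Lemma \ref{ops}, the identity in Definition \ref{def} is equivalent to
\begin{equation}\label{sys}
Y(t)=E_t\xi+I_1G(t)+I_KU(t),\qquad Z=\D\xi+J_1G+J_KU.
\end{equation}
Any $Y$ of this form lies in $\Sc$. Moreover $A_\e$ annihilates the martingale $E_t\xi$, so $Y_a$ exists and
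\begin{equation}\label{ya}
Y_a=I_KG+QU.
\end{equation}

Solutions therefore correspond to the fixed points of the following map $(G,Z)\mapsto(G',Z')$. Define $Y$, $Z'$ and $Y_a$ by the right sides of (\ref{sys}) and (\ref{ya}), and then put $G'=F(\cdot,Y,Y_a,Z')+g$. The $\beta$-norms of $I_1,I_K,J_1,J_K$ and $Q$ tend to zero as $\beta\to\infty$. So the map is a contraction for large $\beta$. This proves existence, uniqueness and (\ref{stab}).

The truncated equation is the same system with $K_\e,Q_\e$ in place of $K,Q$, and its contraction constant is uniform in $\e$. By Lemma \ref{ops}, the corresponding operators differ by at most $C|K-K_\e|_2$, and the same holds for $I_K-I_{K_\e}$ as a map into $\Sc$. This gives (\ref{rate}).

Finally, take $F=g=0$ and $\xi=\int_0^TzdW$ with deterministic $z$. Then $Z=Z^\e=z$ and $Y(0)-Y^\e(0)=\int_0^T(K-K_\e)\,c\cdot z\,dt$. The supremum over $\|\xi\|_{L^2}=1$ is $|c||K-K_\e|_2$.
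\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{wp} shows that (iii) implies (i), and (i) implies (ii). Suppose (iii) fails. If some $f(\Xi_0,\cdot)$ is not affine, apply Theorem \ref{wild}(a). Otherwise $f=F(\Xi)+c(\Xi)\cdot z_a$. Letting $|z_a|\to\infty$ in the Lipschitz condition shows that $c$ is constant, and Theorem \ref{super} applies. In both cases the values $Y(0)$ contain an open interval, so (ii) fails.
\end{proof}

\section{Applications}

\subsection{A Maximum Principle}

Let $\mathbb U\subset\R^k$ be convex. The admissible controls are the $\mathbb U$-valued processes $v\in\M$. Put $v_d(t)=\int_{[0,t]}v(t-\theta)\alpha_0(d\theta)$, where $\alpha_0$ is a finite measure. The state solves (\ref{eq}) with fixed $\xi$, $g=0$ and generator $F(t,\Xi,v,v_d)+c\cdot Z_a$. We minimize
$$
\mathcal J(v)=E\int_0^Tl(t,\Xi,v,v_d)dt+\gamma(Y(0)).
$$

\textbf{(H4.1)} $F$ and $l$ are progressively measurable and $C^1$ in $(\Xi,v,v_d)$, with $F(\cdot,0),l(\cdot,0)\in\M$. The derivatives of $F$ are uniformly bounded, those of $l$ have uniformly linear growth, and $\gamma\in C^1(\R)$.

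As in \cite{C}, let $H=l-pF$. Along a control $u$ and its state, the adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
p(t)&=-\gamma'(Y(0))-\int_0^t\big[H_y(s)+K(t-s)H_{y_a}(s)\big]ds+\int_0^t\big[cq(s)-H_z(s)\big]dW(s),\\
q(t)&=\frac{d}{dt}\int_0^tK(t-s)p(s)ds,
\end{aligned}\right.
\end{equation}
where the second line is understood in integrated form.

\begin{theorem}\label{smp}
Assume (H2.1), (H4.1) and $K\in L^2(0,1)$. Then (\ref{adj}) has a unique solution in $\M\times\M$. If $u$ is optimal, then for all $v\in\mathbb U$,
\begin{equation}\label{max}
\Big(H_v(t)+E_t\int_{[0,T-t]}H_{v_d}(t+\theta)\alpha_0(d\theta)\Big)\cdot(v-u(t))\geqslant0,\qquad\text{a.e., a.s.}
\end{equation}
Conversely, (\ref{max}) implies optimality if $\gamma$ is convex and $H(t,\cdot,p(t))$ is convex in $(\Xi,v,v_d)$.
\end{theorem}

\begin{proof}
The adjoints in $\M$ are $I_k^*\Gamma(t)=\int_0^tk(t-s)\Gamma(s)ds$ and $J_k^*V(t)=\int_0^tk(t-s)V(s)dW(s)$. Also $I_kI_{k'}=I_{k*k'}$ and $J_kI_{k'}=J_{k*k'}$. With Lemma \ref{ops}(ii), this gives $QI_1=I_KI_K$ and $J_KI_1=J_1I_K$. Applying $I_K^*$ to the first line of (\ref{adj}), we see that the system is equivalent to
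\begin{equation}\label{adj2}
\begin{aligned}
p&=-\gamma'(Y(0))-I_1^*H_y-I_K^*H_{y_a}+J_1^*(cq-H_z),\\
q&=-\gamma'(Y(0))K-I_K^*H_y-Q^*H_{y_a}+J_K^*(cq-H_z).
\end{aligned}
\end{equation}
For large $\beta$, this affine system is a contraction in $\|\cdot\|_{-\beta}$.

Let $v$ be another control, and let hats denote differences from the quantities for $u$. Pair the two lines of (\ref{adj2}) with $\hat G$ and $\hat U$, add them, and use (\ref{sys}) and (\ref{ya}). The terms $\langle q,\hat U\rangle$ cancel, leaving
\begin{equation}\label{dual}
\langle p,\hat G\rangle=-\gamma'(Y(0))\hat Y(0)-\langle H_\Xi,\hat\Xi\rangle.
\end{equation}
Hence
\begin{align*}
\mathcal J(v)-\mathcal J(u)={}&E\int_0^T\big[H(t,\Xi+\hat\Xi,v,v_d,p)-H(t,\Xi,u,u_d,p)-H_\Xi\cdot\hat\Xi\big]dt\\
&+\gamma(Y(0)+\hat Y(0))-\gamma(Y(0))-\gamma'(Y(0))\hat Y(0).
\end{align*}
Under convexity, this is at least $\Lambda(v)=\langle H_v,\hat v\rangle+\langle H_{v_d},\hat v_d\rangle$.

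For necessity, replace $v$ by $u+\rho(v-u)$. By (\ref{stab}), $\|\hat\Xi\|+|\hat Y(0)|=O(\rho)$. By (H4.1) and Vitali's theorem, the gradient of $H$ at the intermediate points converges in $\M$ as $\rho\to0$. So the increment of the cost is $\rho\Lambda(v)+o(\rho)$, and optimality gives $\Lambda(v)\geqslant0$.

By Fubini's theorem and localization to progressive sets, $\Lambda(v)\geqslant0$ for all admissible $v$ if and only if (\ref{max}) holds.
\end{proof}

\subsection{A Linear Quadratic Problem with Power-Law Anticipation}

Let $\alpha(d\theta)=\kappa\theta^{-1-\kappa}d\theta$ with $0<\kappa<1$, so that $K(\theta)=\theta^{-\kappa}$. For $c\neq0$ and $\mathbb U=\R$, consider
$$
-dY=(v+c\cdot Z_a)dt-ZdW,\quad Y(T)=0,\qquad\mathcal J(v)=\frac12\|v\|^2+Y(0).
$$
For $\kappa\geqslant1/2$, Theorem \ref{super} shows that the control $v=0$ is already compatible with every real cost.

\begin{proposition}
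Let $\kappa<1/2$ and $\nu=1-2\kappa$. The optimal control is $u=p$, where
$$
p(t)=-1+\int_0^tq(s)\,c\cdot dW(s),\qquad q(t)=-t^{-\kappa}+\int_0^t(t-s)^{-\kappa}q(s)\,c\cdot dW(s).
$$
With $\mathbf\Gamma$ denoting Euler's gamma function, the optimal cost is
$$
\mathcal J(u)=-\frac T2\sum_{n\geqslant0}\frac{\big(|c|^2\mathbf\Gamma(\nu)T^\nu\big)^n}{\mathbf\Gamma(n\nu+2)},
$$
and it tends to $-\infty$ as $\kappa\uparrow1/2$.
\end{proposition}

\begin{proof}
The equations for $(p,q)$ are (\ref{adj2}). By (\ref{dual}), $Y(0)=-\langle p,v\rangle$, so $u=p$ and $\mathcal J(u)=-\|p\|^2/2$. It\^o's isometry gives $Eq^2=K^2+|c|^2K^2*Eq^2$. Hence
$$
|c|^2Eq(t)^2=\sum_{n\geqslant1}\frac{(|c|^2\mathbf\Gamma(\nu))^nt^{n\nu-1}}{\mathbf\Gamma(n\nu)},\qquad Ep(t)^2=1+|c|^2\int_0^tEq(s)^2ds.
$$
Integration gives the series. Its term $n=1$ diverges as $\nu\to0$.
\end{proof}

\begin{remark}
The chaos kernels of $-p(T)$ are proportional to $K(t_1)K(t_2-t_1)\cdots K(t_n-t_{n-1})$. Up to normalization, $-p(T)$ is therefore the continuum pinning partition function of Caravenna, Sun and Zygouras \cite{CSZ}, whose construction requires the same square integrability.
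\end{remark}

\section{Conclusion}

For scalar equations with a positive anticipation measure of infinite mass that integrates $1\wedge\theta$, Theorem \ref{main} identifies all deterministic, time-independent Lipschitz generators that give a well-posed problem. Nonlinear dependence on $Y_a$ is always allowed. Affine dependence on $Z_a$ with nonzero slope is allowed exactly when the tail is square integrable near zero. Non-affine dependence on $Z_a$ is never allowed.

Several questions remain. We have not treated signed measures or systems. We have not shown that the solutions in Theorem \ref{super} are strong. We also do not know whether, for non-affine generators and smooth data, the truncated equations select one solution in the limit.

\end{document}
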